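\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title[Two-sample probabilities in polylogarithmic time]{Two-sample Kolmogorov--Smirnov Probabilities in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D_{m,n}$ be the Kolmogorov--Smirnov distance between the empirical distribution functions of two independent samples, of sizes $m$ and $n$, from one continuous distribution. The classical recursion for $\Pr(D_{m,n}\geq d)$ takes $O(mn)$ steps, and the answer depends irregularly on the arithmetic of $m$ and $n$. We give a deterministic algorithm which, for all $m$, $n$ and $d=k/(mn)$, finds both $\Pr(D_{m,n}\geq d)$ and $\Pr(D_{m,n}<d)$ to $b$ significant bits, however small they are, in time polynomial in $b$ and $\log(m+n)$.

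More generally, the probability that the lattice path of the two samples stays between two boundaries can be found with absolute error $2^{-b}$, in time polynomial in $b$ and the binary length of the input, if the boundaries are rational polygonal lines or are lattice paths compressed by straight-line programs. For a parabolic boundary the same task is NP-hard, even when $m=n$.
\end{abstract}

\maketitle

\section{Introduction}
Let $F_m$ and $G_n$ be the empirical distribution functions of two samples of sizes $m$ and $n$, all $N=m+n$ observations being i.i.d.\ with a continuous distribution function. Put
$$
D_{m,n}:=\sup_x|(F_m-G_n)(x)|,\qquad D^+_{m,n}:=\sup_x(F_m-G_n)(x).
$$
Both take their values among the fractions $k/(mn)$. We ask how much work is needed to find the $p$-value $\Pr(D_{m,n}\geq d)$.

For $m=n$ there is the reflection formula of Gnedenko and Korolyuk \cite{GK}. For general $m$ and $n$, Hodges in 1957 \cite{Hodges} described recursions taking $O(mn)$ steps, or about $N^{3/2}$ for comparable sample sizes and moderate $p$-values. He also found that the error of the limit law can oscillate at order $N^{-1/2}$, so that no smooth asymptotic series can replace the recursions. Wei and Dudley \cite[Section 3]{WD}, in testing the bound $2\exp(-2d^2mn/N)$, met both of these difficulties and a third, the loss of all significant digits in very small $p$-values. Their account is the starting point of this paper.

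Viehmann \cite{Viehmann} has since rearranged the recursion to avoid the cancellation, at the same order of cost. It remains the standard exact method; see e.g.\ \cite{Golikov}. Generating functions are known for boundaries of rational slope \cite{BW,Kratt}, but here they involve algebraic equations of degree $N/\gcd(m,n)$. Corrections to the limit law are studied in \cite{Borovkov,Nicodeme}. Fast convolution speeds up the one-sample recursions \cite{Moscovich}, and by a folklore divide-and-conquer method it counts lattice paths between two boundaries in $O(N\log^2N)$ arithmetic operations. Every method known to us that gives arbitrary accuracy for general $m$ and $n$ takes time at least a positive power of $\min(m,n)$.

We show that a power of $\log N$ suffices. To compute $P\geq0$ \emph{to $b$ significant bits} means to produce integers $u$ and $e$, in binary, with $|u2^e-P|\leq 2^{-b}P$. Time is counted in bit operations, and all algorithms are deterministic. The results are Theorems \ref{main}, \ref{corridor}, and \ref{hard}.

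\begin{theorem}\label{main}
Given positive integers $m,n,b$ and $k\leq mn$, let $d=k/(mn)$. Each of the following can be computed to $b$ significant bits in time polynomial in $b+\log N$:
\begin{itemize}
\item[$(a)$] the one-sided $p$-value $\Pr(D^+_{m,n}\geq d)$;
\item[$(b)$] the two-sided $p$-value $\Pr(D_{m,n}\geq d)$;
\item[$(c)$] the lower tails $\Pr(D^+_{m,n}<d)$ and $\Pr(D_{m,n}<d)$.
\end{itemize}
\end{theorem}

No relation among $m$, $n$ and $d$ is assumed. Some approximation is unavoidable, since the exact fractions can have on the order of $N$ digits.

For absolute error we can treat many more tests. Let $I_t$ be the number of observations from the first sample among the $t$ smallest. A \emph{staircase} is an integer sequence $h_0,\dots,h_N$ with increments $0$ or $1$. Thus $(I_t)$ is a uniformly chosen staircase from $0$ to $m$. A (straight-line) \emph{program} for a word is a list of symbols, each standing for a letter or for the concatenation of two earlier symbols, the last standing for the word. The word can be exponentially longer than the program. A boundary is \emph{polygonal} if $\{0,\dots,N\}$ is divided into listed intervals, on each of which it is affine with rational coefficients or imposes no condition.

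\begin{theorem}\label{corridor}
Let $m$, $n$ and all other data be written in binary. Then
$$
\Pr(g_t\leq I_t\leq h_t\text{ for }t=0,\dots,N)
$$
can be computed with absolute error at most $2^{-b}$, in time polynomial in $b$ and the length of the input, in each of these cases:
\begin{itemize}
\item[$(a)$] $g$ and $h$ are staircases, each given by its initial value and a program for its word of increments;
\item[$(b)$] $g$ and $h$ are polygonal.
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) is an analogue, for lattice paths, of the polynomial-time counting of lattice points in rational polyhedra of fixed dimension \cite{Barvinok}. It covers truncated Kolmogorov--Smirnov statistics, and those of R\'enyi's type, where $F_m-G_n$ is divided by the pooled empirical distribution function. It also covers the permutation distribution of $D_{m,n}$ for tied data, where a condition is imposed only at the end of each group of ties. The time is then polynomial in $b$, $\log N$, and the number of distinct values.
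\end{remark}

Smoothness of the boundary is not enough for such a conclusion.

\begin{theorem}\label{hard}
Given $m=n$ in binary and a concave quadratic polynomial $h$ with rational coefficients, it is NP-hard, under polynomial-time Turing reductions, to compute $\Pr(I_t\leq h(t)\text{ for }t=0,\dots,N)$ with absolute error at most $N^{-4}$.
\end{theorem}

\begin{remark}
The polynomials in Theorems \ref{main} and \ref{corridor} have high degree. The algorithms have not been implemented, and no advantage over Hodges' recursions is claimed at ordinary sample sizes.
\end{remark}

Theorem \ref{corridor}(a) is proved in Section \ref{corsec}, Theorem \ref{main} in Section \ref{smallsec}, and Theorem \ref{hard} in Section \ref{hardsec}. Appendix \ref{app} constructs short programs for straight boundaries and so reduces Theorem \ref{corridor}(b) to (a).

\section{Proof of Theorem \ref{corridor}}\label{corsec}

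Two familiar ideas are used. One is to evaluate a product by following a program for it; see Lohrey's survey \cite{Lohrey}. The other, as in the fast multipole method \cite{GR}, is to replace a kernel by short expansions on intervals that shrink toward its singularities. We need to show that a walk killed at arbitrary boundaries has only $O(\log N)$ singular positions at a given time (Lemma \ref{smooth}), and that two boundaries with unrelated programs can be treated one at a time (Lemma \ref{slabs}).

The letter $C$ and the symbol $O$ refer to absolute constants, which may change from line to line. We use without comment that elementary functions, logarithms of factorials (by Stirling's series), and Gauss--Legendre rules can be computed to any prescribed number of bits in polynomial time; cf.\ \cite{BZ}.

\begin{notation}
Interchanging the samples replaces $I_t$ by $t-I_t$, so assume $m\leq n$. Let $p=m/N\leq 1/2$, $q=1-p$, and
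$$
K_r(t,x):=\binom tx r^x(1-r)^{t-x},\qquad K:=K_p.
$$
An \emph{$r$-walk} has independent steps equal to $1$ with probability $r$ and to $0$ otherwise. The \emph{level} of position $x$ at time $t$ is $x-pt$. Let $M_{s,t}(x,y)$ be the probability that a $p$-walk, at $x$ at time $s$, lies in the \emph{corridor} $[g_j,h_j]$ at all times $j=s,\dots,t$ and ends at $y$. We allow $g\equiv-\infty$ or $h\equiv+\infty$. Put
$$
G_{s,t}:=\max_{s\leq j\leq t}(g_j-pj),\qquad H_{s,t}:=\min_{s\leq j\leq t}(h_j-pj).
$$
Let $\sigma\geq\log_2N$ be the length of the input in Theorem \ref{corridor}(a).
\end{notation}

The matrices $M_{s,t}$ have row and column sums at most $1$, and $M_{s,t}=M_{s,j}M_{j,t}$. The probability in Theorem \ref{corridor} is $M_{0,N}(0,m)/K(N,m)$, where $K(N,m)\geq1/(N+1)$. So part (a) follows from the next statement.

\begin{proposition}\label{entry}
For staircases given by programs, any $M_{s,t}(x,y)$ with $0\leq s<t\leq N$ and $0\leq x,y\leq N$ can be computed within $2^{-b}$ in time polynomial in $b+\sigma$.
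\end{proposition}

We always discard unused symbols from a program. Any factor (consecutive subword) of an increment word is a concatenation of $O(\sigma)$ symbols, so it has a program with $O(\sigma)$ symbols. By storing for each symbol its length, its number of ones, and the extreme levels reached along it, we can find any $g_t$, $h_t$, $G_{s,t}$ or $H_{s,t}$ in polynomial time.

Let $L\geq\max(\sigma,3)$ be an integer, to be chosen later, and let $\delta=e^{-L}$. In this section \emph{quickly} means in time polynomial in $L$. All positions that occur have $O(L)$ bits. Define
$$
\rho(\tau):=4\sqrt{Lp\tau}+4L.
$$
A stretch of $\tau$ steps is \emph{tame} if its highest and lowest levels differ by less than $\rho(\tau)$. With $z=\rho(\tau)/2$ we have $z^2\geq4Lp\tau+2Lz$, so the maximal form of Bernstein's inequality gives
\begin{equation}\label{tame}
\Pr(\text{not tame})\leq2\exp\left(-\frac{z^2}{2p\tau+2z/3}\right)\leq 2e^{-2L}<\delta.
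\end{equation}
The following is immediate from the definitions.
\begin{itemize}
\item[(T)] Suppose a tame stretch on $[s,t]$ begins or ends at a level $\eta$ at distance at least $\rho(t-s)$ from both $G_{s,t}$ and $H_{s,t}$. Then it stays in the corridor if and only if $G_{s,t}<\eta<H_{s,t}$.
\end{itemize}
We also have
\begin{equation}\label{fourier}
K(\tau,x)=\frac1{2\pi}\int_{-\pi}^{\pi}(q+pe^{\ii\theta})^\tau e^{-\ii\theta x}\,d\theta,
\qquad |q+pe^{\ii\theta}|\leq e^{-p\theta^2/\pi^2},
\end{equation}
the inequality because $|q+pe^{\ii\theta}|^2=1-4pq\sin^2(\theta/2)$ and $q\geq1/2$. Using (\ref{fourier}) for $x\leq2p\tau$ and Chebyshev's inequality for $x>2p\tau$ gives
\begin{equation}\label{anti}
K(\tau,x)\leq C(p\tau+x)^{-1/2}\qquad(\tau\geq1,\ x\geq0).
\end{equation}

\begin{notation}
Fix $s<t$, and let $\tau_k=\min(2^k,t-s)$ for $0\leq k\leq\lceil\log_2(t-s)\rceil$. The \emph{critical levels} of $M_{s,t}$ at time $t$ are the numbers $G_{t-\tau_k,t}$ and $H_{t-\tau_k,t}$. Those at time $s$ are $G_{s,s+\tau_k}$ and $H_{s,s+\tau_k}$. An interval $J$ of positions at one of these two times, of length $\lambda=\max J-\min J$, is \emph{admissible} if $\lambda\leq\rho(t-s)$ and the levels of its points are at distance at least $\lambda$ from all the critical levels at that time.
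\end{notation}

Single points are admissible. Repeated halving quickly cuts any interval of length $O(\rho(t-s))$ into $O(L^2)$ admissible ones. Indeed there are $O(L)$ generations and $O(L)$ critical levels, and each critical level spoils $O(1)$ intervals of a generation.

\begin{lemma}\label{smooth}
If $J$ is admissible at time $t$, then for each $x$ the function $M_{s,t}(x,\cdot)$ is within $3\delta$ on $J$ of a polynomial of degree at most $200L$. The same holds for $M_{s,t}(\cdot,y)$ on an interval admissible at time $s$.
\end{lemma}

\begin{proof}
If $\lambda<\rho(1)\leq 8L$, interpolate. Otherwise let $\tau$ be the largest $\tau_k$ with $\rho(\tau_k)\leq\lambda$. Then $\lambda\leq2\rho(\tau)$. The levels of $J$ all lie on one side of $G_{t-\tau,t}$ and on one side of $H_{t-\tau,t}$. Each sequence of $\tau$ steps determines one path ending at $y$. So by (T) and (\ref{tame}), one of the inequalities
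$$
\sum_zM_{t-\tau,t}(z,y)\leq\delta,\qquad
\sum_z|M_{t-\tau,t}(z,y)-K(\tau,y-z)|\leq\delta
$$
holds for all $y\in J$. In the first case take the zero polynomial. In the second, $M_{s,t}(x,y)$ is within $\delta$ of
$$
\frac1{2\pi}\int_{-\pi}^{\pi}c(\theta)(q+pe^{\ii\theta})^\tau e^{-\ii\theta y}\,d\theta,
\qquad c(\theta):=\sum_zM_{s,t-\tau}(x,z)e^{\ii\theta z},
$$
and $|c|\leq1$. By (\ref{fourier}), restricting to $|\theta|\leq\theta_0:=\pi\min(1,\sqrt{L/(p\tau)})$ changes this by at most $\delta$. If $y_0$ is the midpoint of $J$, then on this range $|\theta(y-y_0)|\leq\theta_0\rho(\tau)\leq8\pi L$. So the first $200L$ terms of the Taylor series of $e^{-\ii\theta(y-y_0)}$ leave an error at most $(8\pi e/200)^{200L}<\delta$. Integrate and take the real part. The second statement follows in the same way, using the first $\tau$ steps and column sums.
\end{proof}

\begin{lemma}\label{fit}
Let $\nu=400L$. In any interval $J$ of positions one can quickly choose $O(L^2)$ nodes and a linear rule that fits a polynomial of degree at most $\nu$ to values at the nodes. The rule reproduces all such polynomials on $J$, and has norm $O(L)$ for the supremum norms on the nodes and on $J$.
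\end{lemma}

\begin{proof}
If $J$ has length $\lambda\leq\nu$, interpolate at all its points. Otherwise use least squares, in exact rational arithmetic. The nodes are all the points of $J$ if $\lambda\leq4\nu^2$. If not, they are $O(\nu^2)$ points including the endpoints, with gaps at most $\lambda/(2\nu^2)$. Least squares does not increase the Euclidean norm on the nodes, so it multiplies the supremum norm there by $O(\nu)$ at most. In the last case, Markov's inequality $\sup|f'|\leq2\nu^2\lambda^{-1}\sup|f|$ shows that the supremum of $|f|$ on $[\min J,\max J]$ is at most twice that on the nodes, for every $f$ of degree at most $\nu$.
\end{proof}

We now describe a short representation of $M_{s,t}$. Write $\rho=\rho(t-s)$. Consider the square of pairs $(x,y)$ whose levels, at times $s$ and $t$ respectively, are both within $2\rho$ of $G_{s,t}$, and the corresponding square for $H_{s,t}$.

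Outside these two squares the entries are known within $\delta$. For if the level of $x$ is at distance at least $\rho$ from $G_{s,t}$ and $H_{s,t}$, then (T) tells us to use either $K(t-s,y-x)$ or $0$. If it is not, then the levels of $x$ and $y$ differ by more than $\rho$, and we use $0$.

Cut each square into $O(L^4)$ products of admissible intervals. A \emph{table} for $M_{s,t}$ lists approximate entries, rounded to $O(L)$ bits, at all pairs of nodes of these rectangles. Any other entry in a rectangle is obtained quickly by fitting in each variable, and results are truncated to $[0,1]$. The \emph{error} of the table is the largest error over all pairs $(x,y)$. If $R$ and $R'$ denote the fits in the two variables, then
$$
M-RR'M=(M-RM)+R(M-R'M).
$$
So by Lemmas \ref{smooth} and \ref{fit}, if the listed entries have errors at most $\eps$, then
\begin{equation}\label{tableerr}
\text{the error of the table is at most }CL^2(\eps+\delta).
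\end{equation}
The size of a table does not depend on how its entries were obtained.

\begin{lemma}\label{compose}
Let $s<j<t$ and $\eps\geq\delta$. From tables for $M_{s,j}$ and $M_{j,t}$ with errors at most $\eps$, one can quickly make a table for $M_{s,t}$ with error at most $CNL^3\eps$.
\end{lemma}

\begin{proof}
We evaluate $\sum_zM_{s,j}(x,z)M_{j,t}(z,y)$ for given $x,y$. With error at most $2\delta$, keep only those $z\in[x,x+N]$ whose level is within $\rho(j-s)$ of that of $x$ and within $\rho(t-j)$ of that of $y$. They form an interval of length at most $2\min(\rho(j-s),\rho(t-j))$. Halving cuts it into $O(L^2)$ intervals admissible at time $j$ for both matrices.

On each of them the summand is within $7\delta$ of a polynomial of degree at most $400L$, by Lemma \ref{smooth}. The tables give its values at the nodes within $2\eps$. The fit therefore has error $O(L\eps)$ at every point. Sum the fitted polynomials exactly, by the formulas for sums of powers. This gives the entry within $O(NL\eps)$. Now apply (\ref{tableerr}).
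\end{proof}

Let $M^h_{s,t}$ be the matrix with the lower boundary removed, and $M^g_{s,t}$ the one with the upper boundary removed. Up to translation, each depends only on a factor of one increment word. One-step matrices are explicit. By applying Lemma \ref{compose} once for each concatenation in a program for that factor, we quickly get tables for $M^g_{s,t}$ and $M^h_{s,t}$ with error $(NL)^{C\sigma}\delta$.

For two boundaries, call $[s,t]$ \emph{flat} if $g$ and $h$ are constant on it, and \emph{wide} if $H_{s,t}-G_{s,t}\geq\rho(t-s)$. On a flat interval, $M_{s,t}(x,y)$ equals $K(t-s,y-x)$ if $x,y\in[g_s,h_s]$, and $0$ otherwise. On a wide interval no tame stretch crosses both boundaries, so
\begin{equation}\label{wide}
|M_{s,t}(x,y)-M^g_{s,t}(x,y)-M^h_{s,t}(x,y)+K(t-s,y-x)|\leq\delta.
\end{equation}
Cut the time interval in Proposition \ref{entry} into consecutive \emph{slabs}, ending each one at the first time it is neither flat nor wide, or at the final time. Both properties pass to subintervals, so the end of a slab is found quickly by bisection.

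\begin{lemma}\label{slabs}
There is an absolute integer constant $C_1$ such that, if there are more than $C_1L^4$ slabs, the entry in Proposition \ref{entry} is at most $(C_1L^4+1)\delta$.
\end{lemma}

\begin{proof}
We may assume $g_j\leq h_j$ throughout. Consider only the first $C_1L^4$ slabs, none of which is flat or wide. Call a walk \emph{good} if it stays in the corridor and is tame on each of them. By (\ref{tame}) it suffices to show that good walks have probability at most $\delta$.

Put the slabs $[s,t]$ with $p(t-s)<L$ in one class, and classify the others by $\lfloor\log_2(t-s)\rfloor$. There are $O(L)$ classes. Let $B=C_2L^2$, with $C_2$ a large integer. For each slab $[s,t]$ we will find an interval $W_s$ containing the position at time $s$ of every good walk. We will also show that, if $s'$ begins the $B$th later slab of the same class, then
\begin{equation}\label{gate}
\sum_{x'\in W_{s'}}K(s'-s,x'-x)\leq1/e\qquad(x\in W_s).
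\end{equation}
For $C_1$ large some class has at least $(L+1)B$ slabs. The Markov property and $L$ uses of (\ref{gate}) then finish the proof.

First take a class with $p(t-s)\geq L$ and lengths in $[\tau,2\tau)$. Here $\rho=\rho(t-s)\leq C\sqrt{Lp\tau}$. During the slab, a good walk has some level at least $G_{s,t}$ and some level at most $H_{s,t}$. So its level at time $s$ is in $(G_{s,t}-\rho,H_{s,t}+\rho)$, which has length less than $3\rho$. This defines $W_s$. Since $s'-s\geq B\tau$, (\ref{anti}) bounds the sum in (\ref{gate}) by $C\sqrt{L/B}$.

In the remaining class $\rho<8L$. From $H_{s,t}\geq h_s-pt$ and $G_{s,t}\leq g_t-ps$ we get $h_s<g_t+9L$. A good walk advances by less than $9L$ during the slab and ends at or above $g_t$. So we can take $W_s=[h_s-18L,h_s]$. The sum $g+h$ increases by at least $1$ on every slab. Hence for $x\in W_s$ and $x'\in W_{s'}$,
$$
2x\leq g_t+h_t+9L,\qquad 2x'\geq g_{s'}+h_{s'}-36L\geq g_t+h_t+B-1-36L.
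$$
Thus $x'-x\geq B/4$, and (\ref{anti}) bounds the sum by $CL/\sqrt B$. In both cases (\ref{gate}) holds for $C_2$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{entry}]
Construct the slabs in order. If more than $C_1L^4$ appear, stop and return $0$. Otherwise note that each slab, with its last step removed, is flat or wide. So the formula for flat intervals, or (\ref{wide}), followed by one explicit step, gives any entry of its matrix within $(NL)^{C\sigma}\delta$. Make a table for each slab, and combine neighboring tables in pairs by Lemma \ref{compose}, in $O(\log L)$ rounds.

In either case the final error is at most $(NL)^{C(\sigma+\log L)}e^{-L}$. This is less than $2^{-b}$ if $L$ is a large constant times $(\sigma+b)^2$.
\end{proof}

\section{Treatment of small probabilities}\label{smallsec}

We now prove Theorem \ref{main}. Reversing the order of the observations shows that interchanging the samples does not change the law of $D^+_{m,n}$, so we keep $m\leq n$. Let
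$$
\ell:=b+\lceil\log_2N\rceil,\qquad a:=k/N\leq mn/N\leq N/4.
$$
``Polynomial'' will mean polynomial in $\ell$. At the $t$th smallest observation, $F_m-G_n$ equals $N(I_t-pt)/(mn)$. So $D_{m,n}<d$ means that all levels of $(I_t)$ lie in $(-a,a)$, and $D^+_{m,n}<d$ means that they are all less than $a$. Levels are multiples of $1/N$, so Theorem \ref{corridor} gives these probabilities with small absolute error. But either tail can be exponentially small in $N$, and each needs a further argument.

\subsection{One-sided $p$-values}
We change the measure so that the likely crossing points become typical, a standard device in boundary problems \cite{Siegmund}. We then replace the kernel of the first-passage equation by a sum of exponentials, as Greengard and Lin \cite{GL} do for the heat kernel. This turns the equation into a product of small matrices along a word with a short program.

A \emph{character} is a function $\chi(t,x)=z_1^tz_2^x$, with $z_1,z_2$ nonzero complex numbers. Any ratio $K_r/K_{r'}$ is a character.

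\begin{lemma}\label{expsum}
For each integer $L\geq2$ one can compute, in time polynomial in $L$ and the precision, $O(L^2)$ points $\theta_j\in(-\pi,\pi)$ and weights $c_j>0$ with $\sum c_j\leq1$ having the following property. Whenever $0<r<1$ and $K_r(t,x)\geq e^{-L}$, the sum of characters
$$
\sum_jc_j(1-r+re^{\ii\theta_j})^te^{-\ii\theta_jx}
$$
approximates $K_r(t,x)$ with relative error at most $e^{-L}$.
\end{lemma}

\begin{proof}
In the integral (\ref{fourier}) for $K_r$, omit $|\theta|<\pi2^{-4L}$. Cut the rest into $8L$ intervals $\pm[\lambda,2\lambda]$, and use a Gauss--Legendre rule with $O(L)$ nodes on each. By the symmetry $(r,x,\theta)\mapsto(1-r,t-x,-\theta)$ we may assume $r\leq1/2$. The calculation in (\ref{tame}) shows that $|x-rt|\leq2\sqrt{Lrt}+2L$. The integrand is $\varphi(\theta)^te^{-\ii\theta(x-rt)}$, where
$$
\varphi(\theta)=(1-r)e^{-\ii r\theta}+re^{\ii(1-r)\theta}=1+O(r|\theta|^2)
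$$
for complex $|\theta|\leq2\pi$.

If $rt\lambda^2\geq40L$, the integrand has modulus at most $e^{-4L}$ on the interval, by (\ref{fourier}). Otherwise $|x-rt|\lambda=O(L)$, and the modulus is at most $e^{CL}$ on the disk $|\theta|\leq4\lambda$. By Cauchy's estimates, the integrand is then within $e^{-4L}$ on the interval of a Taylor polynomial of degree $O(L)$ about the midpoint. The rule has positive weights and, with enough nodes, integrates this polynomial exactly. So the total absolute error is at most $2^{-4L}+2e^{-4L}\leq e^{-2L}$.
\end{proof}

Let $P^+=\Pr(D^+_{m,n}\geq d)$, $Q_t=(t,\lceil pt+a\rceil)$, and $E=(N,m)$. The integer $I_t-\lceil pt+a\rceil$ starts below $0$ and changes by at most $1$ in a step. So $P^+$ is the probability that the path visits some $Q_t$. A visit is possible just for $t$ in the set $\mathcal T$ of integers in $[a/q,N-a/p]$, which contains $m$. Its probability is
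\begin{equation}\label{pit}
\pi_t=K_r(Q_t)K_r(E-Q_t)/K_r(E)\qquad\text{for any }r\in(0,1).
\end{equation}

\begin{lemma}\label{window}
In polynomial time one can find $t_1\leq t_2$ in $\mathcal T$ such that the probability $P'$ of visiting some $Q_t$ with $t_1\leq t\leq t_2$ is at least $(1-2^{-b-2})P^+$. If $t_1<t_2$, one can also find rational $r,r'\in(0,1)$ such that, for $t_1\leq s\leq t\leq t_2$, the numbers
$$
\pi_t/\pi_s,\qquad K_r(Q_t),\qquad K_p(Q_t-Q_s),\qquad K_{r'}(E-Q_t)
$$
all lie between $e^{-C\ell}$ and $e^{C\ell}$.
\end{lemma}

\begin{proof}
For real $0\leq x\leq t$ let
$$
\Lambda_r(t,x):=x\ln\frac x{rt}+(t-x)\ln\frac{t-x}{(1-r)t},
$$
extended by continuity. This function is convex and nonnegative, and it vanishes for $x=rt$. Any difference $\Lambda_r-\Lambda_{r'}$ is linear. At lattice points, $e^{-\Lambda_r}/(t+1)\leq K_r\leq e^{-\Lambda_r}$. If $t\leq N$ and $\min(r,1-r)\geq N^{-3}$, then changing $t$ and $x$ by at most $1$ changes $\Lambda_r$ by $O(\ln N)$. These facts give the bound for $K_p(Q_t-Q_s)$. They also give
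$$
\ln\pi_t=-\Phi(t)+O(\ln N),\qquad \Phi(t):=\Lambda_p(t,pt+a)+\Lambda_p(N-t,m-pt-a).
$$

The function $\Phi$ is convex. Let $\Phi_*$ be its minimum on $\mathcal T$. Bisection on the differences $\Phi(t+1)-\Phi(t)$, computed within $1/N$, finds a point where $\Phi\leq\Phi_*+1$. Bisection on approximate values of $\Phi$, on each side of that point, then finds $t_1,t_2$ with
$$
\Phi\leq\Phi_*+C_3\ell+O(1)\ \text{ on }[t_1,t_2],\qquad \Phi\geq\Phi_*+C_3\ell\ \text{ on the rest of }\mathcal T.
$$
Fix the constant $C_3$ so large that the omitted $\pi_t$ add up to at most $2^{-b-2}\max_t\pi_t$. Since $\max_t\pi_t\leq P^+$, this proves the statement about $P'$. The bounds for $\pi_t/\pi_s$ follow as well.

If $t_1<t_2$, let $t_0=(t_1+t_2)/2$, $r=p+a/t_0$, and $r'=p-a/(N-t_0)$. Then $r'\leq p\leq r$, while $1-r\geq q/(2N)$ and $r'\geq p/(2N)$ are at least $N^{-3}$. The nonnegative function
$$
\Psi(t):=\Lambda_r(t,pt+a)+\Lambda_{r'}(N-t,m-pt-a)
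$$
vanishes at $t_0$ and differs from $\Phi$ by an affine function. Also $\Phi(t_0)\geq\Phi_*-O(\ln N)$. So on $[t_1,t_2]$,
$$
\Psi(t)+\Psi(2t_0-t)=\Phi(t)+\Phi(2t_0-t)-2\Phi(t_0)=O(\ell).
$$
Both terms of $\Psi(t)$ are therefore $O(\ell)$, which gives the two remaining bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(a)$]
If $t_1=t_2$, evaluate $P'=\pi_{t_1}$. Otherwise let all indices $s,t$ run from $t_1$ to $t_2$, and put
$$
v_t=K_r(Q_t),\qquad A_{st}=K_r(Q_t-Q_s),\qquad w_t=\frac{K_r(E-Q_t)}{K_r(E-Q_{t_2})},
$$
with $A_{tt}=1$ and $A_{st}=0$ for $s>t$. Let $f_t$ be the probability that $Q_t$ is the first of these points visited by an $r$-walk from the origin. Then $fA=v$, and
$$
P'=\frac{K_r(E-Q_{t_2})}{K_r(E)}\sum_tf_tw_t,\qquad \sum_tf_tw_t=vA^{-1}w.
$$
The first factor in $P'$ can be computed with small relative error. By (\ref{pit}) and Lemma \ref{window}, $\ln w_t=O(\ell)$ and $vA^{-1}w\geq v_{t_1}w_{t_1}\geq e^{-C\ell}$. So it suffices to find $vA^{-1}w$ with absolute error $e^{-C\ell}$, for a larger constant $C$.

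Let $V_{st}$, for $s<t$, be the probability that $Q_t$ is the next of the points visited by an $r$-walk from $Q_s$, and let $V_{st}=0$ otherwise. Then $A=\mathrm{Id}+VA$. Hence, in the norm given by the largest absolute row sum,
\begin{equation}\label{stable}
\|A^{-1}\|=\|\mathrm{Id}-V\|\leq2.
\end{equation}

Take $L=C_4\ell$, with $C_4$ a large integer. The constants $C$ below do not depend on $C_4$. With the characters $\kappa=K_r/K_p$ and $\kappa'=K_r/K_{r'}$ we have
$$
A_{st}=\kappa(Q_t-Q_s)K_p(Q_t-Q_s),\qquad
w_t=\kappa'(Q_{t_2}-Q_t)\frac{K_{r'}(E-Q_t)}{K_{r'}(E-Q_{t_2})}.
$$
By Lemma \ref{window}, the first equation gives $\kappa(Q_t-Q_s)\leq e^{C\ell}$ for $s\leq t$. The second gives $\ln\kappa'(Q_{t_2}-Q_t)=O(\ell)$, and so the same bound for $\kappa'(Q_t-Q_s)$. Apply Lemma \ref{expsum} to $K_r(Q_t)$, $K_p(Q_t-Q_s)$ and $K_{r'}(E-Q_t)$. We get approximations with relative error at most $e^{-L}$,
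\begin{gather*}
\tilde v_t=\sum_j\alpha_j\chi_j(Q_t-Q_{t_1}),\qquad
\tilde A_{st}=\sum_j\beta_j\chi'_j(Q_t-Q_s)\quad(s<t),\\
\tilde w_t=\sum_j\gamma_j\chi''_j(Q_{t_2}-Q_t).
\end{gather*}
Each sum has $O(L^2)$ terms. The coefficients, and the values of the characters at all $Q_t-Q_s$ with $s\leq t$, have modulus at most $e^{C\ell}$. Keep $\tilde A_{st}=A_{st}$ for $s\geq t$. Then $\|\tilde A-A\|\leq Ne^{-L}\leq1/4$, so (\ref{stable}) gives
$$
\|\tilde A^{-1}\|\leq4,\qquad |\tilde v\tilde A^{-1}\tilde w-vA^{-1}w|\leq e^{C\ell-L}.
$$
For $C_4$ large it thus remains to evaluate $\tilde f\tilde w$, where $\tilde f=\tilde v\tilde A^{-1}$.

Define a state vector at time $t$, of dimension $O(L^2)$, by
$$
\xi_j=\chi_j(Q_t-Q_{t_1}),\quad
\eta_j=\sum_{s<t}\tilde f_s\chi'_j(Q_t-Q_s),\quad
\zeta_j=\sum_{s<t}\tilde f_s\chi''_j(Q_t-Q_s).
$$
Then $\tilde f_t=\sum\alpha_j\xi_j-\sum\beta_j\eta_j$. With $u=Q_{t+1}-Q_t$, the state at time $t+1$ is
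\begin{equation}\label{update}
\chi_j(u)\xi_j,\qquad \chi'_j(u)(\eta_j+\tilde f_t),\qquad \chi''_j(u)(\zeta_j+\tilde f_t).
\end{equation}
At time $t_2$ we have $\tilde f\tilde w=\sum\gamma_j(\zeta_j+\tilde f_{t_2})$. Since $u$ is $(1,0)$ or $(1,1)$, each step (\ref{update}) applies one of two fixed matrices. Their order is the increment word of $\lceil pt+a\rceil$, for which Lemma \ref{euclid} gives a program of polynomial size. So polynomially many matrix multiplications give the product.

Finally we check the precision. Run (\ref{update}) from any time $s$ and any state with entries of modulus at most $1$. The resulting numbers $\tilde f_t$, $t\geq s$, solve a system whose right side has entries bounded by $e^{CL}$ and whose matrix is a diagonal block of $\tilde A$. As $\tilde A$ is triangular, the inverse of this block is a block of $\tilde A^{-1}$. So these numbers, and all later states, are bounded by $e^{CL}$. Thus the matrix of every symbol has norm at most $e^{CL}$. Each multiplication magnifies small absolute errors by a factor at most $e^{CL}$, and fixed-point arithmetic with $O(L)$ bits for each symbol in the program suffices.
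\end{proof}

\subsection{Two-sided $p$-values}
The staircases from $0$ to $m$, ordered pointwise, form a finite distributive lattice. By the FKG inequality \cite{FKG}, under the uniform measure on such a lattice, the probability that an increasing and a decreasing event both occur is at most the product of their probabilities. Reaching a level $\geq a$ is increasing, reaching a level $\leq-a$ is decreasing, and each has probability $P^+$. Therefore
\begin{equation}\label{twosides}
2P^+-(P^+)^2\leq\Pr(D_{m,n}\geq d)\leq2P^+.
\end{equation}
For one sample, an inequality of this kind is due to Vandewiele and No\'e \cite{VN}.

Compute $P^+$ to $b+2$ significant bits. If the result is at most $2^{-b-2}$, twice the result has the required accuracy, by (\ref{twosides}). Otherwise the $p$-value is at least $2^{-b-3}$, and we apply Theorem \ref{corridor} with absolute error $2^{-2b-3}$. This proves Theorem \ref{main}(b).

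\subsection{Lower tails}\label{lower}
Any sequence of steps has a cyclic rearrangement that stays on or below the chord joining its endpoints: start at a point highest above the chord. So $\Pr(D^+_{m,n}<d)\geq1/N$, and Theorem \ref{corridor} suffices for the one-sided lower tail.

For two sides we need $M_{0,N}(0,m)$ with small relative error, for the corridor $|x-pt|<a$. Restrict all matrices to the corridor, and now measure positions at time $t$ from $\lfloor pt\rfloor$. Then $M_{t,t+1}$ depends only on $mt\bmod N$, and it is constant on each of $O(1)$ intervals of residues. Regard these matrices as letters. Lemma \ref{euclid} gives a program of polynomial size for the word $M_{0,1}\cdots M_{N-1,N}$, and we want the $(0,0)$ entry of its product.

If $a<100$, the matrices are nonnegative and have at most $200$ rows. Follow the program in floating-point arithmetic, with $L=C\ell$ significant bits and unrestricted exponents. There are no subtractions, so zeros are exact, and the error in the logarithms of the positive entries of a product is at most the sum of those for the two factors plus $O(2^{-L})$. The final relative error is $O(N2^{-L})$.

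For larger $a$ we show that long products have nearly rank one, entry by entry. We then recover the long product from overlapping short ones, in the spirit of the avalanche principle of Goldstein and Schlag \cite{GS}.

\begin{lemma}\label{rankone}
Let $100\leq a\leq N/4$ be a multiple of $1/N$, and let $\mu=pq(t-s)/a^2$. Let $R_x$, $R'_y$ and $S$ be the row sums, column sums and total sum of $M=M_{s,t}$. Then:
\begin{itemize}
\item[$(a)$] all $R_x$ and $R'_y$ are at least $N^{-4}e^{-5\mu/2}$;
\item[$(b)$] every $2\times2$ minor of $M$ has absolute value at most $e^{-6\mu}$;
\item[$(c)$] $|M(x,y)S/(R_xR'_y)-1|\leq N^{10}e^{-\mu}$ for all $x,y$ in the corridor.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $\psi(z)=(1-z^2)^2$ for $|z|\leq1$ and $\psi=0$ elsewhere. Its derivative is Lipschitz, and $\psi''(z)=12z^2-4\geq-4\psi(z)$ for $|z|<1$. If $\xi$ is the change of level in one step, Taylor's formula gives
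$$
\mathbb E\,\psi(z\pm\xi/a)\geq\psi(z)+\frac{pq}{2a^2}\operatorname*{ess\,inf}_{|z'-z|\leq0.01}\psi''(z').
$$
For $|z|\geq0.6$ the infimum is nonnegative. For $|z|<0.6$ it is at least $\psi''(z)-0.144\geq-4.4\psi(z)$, since $\psi(z)>0.4$. So in all cases
$$
\mathbb E\,\psi(z\pm\xi/a)\geq(1-2.2pq/a^2)\psi(z)\geq e^{-2.5pq/a^2}\psi(z).
$$
Evaluate $\psi$ at the level divided by $a$. It is at most $1$ and vanishes outside the corridor. Inside, it is at least $(Na)^{-2}\geq N^{-4}$, because levels are multiples of $1/N$. Iterating forward in time bounds the row sums, and iterating backward bounds the column sums.

For (b), let $w=\lceil2a\rceil$. Apart from zero columns, a one-step matrix is a submatrix of the $w\times(w+1)$ matrix $U$ with $q$ on the diagonal and $p$ just above it. The tridiagonal matrix $UU^{\top}$ has eigenvalues
$$
1-4pq\sin^2\frac{j\pi}{2w+2},\qquad j=1,\dots,w.
$$
Since $2w+2\leq4.04a$, the squared sines for $j=1,2$ add up to at least $3/a^2$. So the two largest singular values of a one-step matrix have product at most $e^{-6pq/a^2}$. This product is the operator norm of the second exterior power. That norm is submultiplicative and bounds every $2\times2$ minor.

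For (c), $M(x,y)S-R_xR'_y$ is the sum over $x',y'$ of
$$
M(x,y)M(x',y')-M(x,y')M(x',y).
$$
There are at most $N^2$ terms. Apply (b), and then (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(c)$]
Only the two-sided case with $a\geq100$ remains. Let $L=C_5\ell$ with $C_5$ large, and put
$$
\eps=N^{10}e^{-L},\qquad T=\lceil La^2/(pq)\rceil.
$$
Since $S\leq N$, Lemma \ref{rankone} shows that
\begin{equation}\label{notsmall}
\text{all entries are at least }e^{-CL}\text{ when }L\leq\mu\leq4L.
\end{equation}

Suppose first that $N<T$, so that $a':=\lfloor\sqrt{pqN/L}\rfloor\leq a$. If $a'\geq100$, then (\ref{notsmall}), applied with $a'$ in place of $a$, shows that the desired probability is at least $e^{-CL}$. If $a'<100$, then $m\leq2pqN=O(L)$. The path $\lfloor pt\rfloor$ is in the corridor, so the probability is at least $N^{-m}\geq e^{-CL^2}$. In both cases Theorem \ref{corridor} suffices.

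Now let $N\geq T$. For a factor $u$ of the word, let $Z(u)>0$ be the $(0,0)$ entry of its product. Call a factor \emph{basic} if its length is between $T$ and $2T$. By (\ref{notsmall}) and Proposition \ref{entry}, we can compute $\ln Z$ within $\eps$ for any basic factor in polynomial time. If $v$ has length at least $T$ and product $M$, Lemma \ref{rankone}(c) gives
$$
M(x,y)=(1+O(\eps))M(x,0)M(0,y)/M(0,0).
$$
All entries are nonnegative, so for any factor $uvw$,
\begin{equation}\label{glue}
\ln Z(uvw)=\ln Z(uv)+\ln Z(vw)-\ln Z(v)+O(\eps).
\end{equation}

Fix one occurrence of each symbol in the word. Go through the symbols $X=YY'$ of length at least $T$ in order. If $X$ is basic, compute $\ln Z(X)$ directly. Otherwise one of $Y,Y'$ has length at least $T$. Suppose it is $Y$, the other case being symmetric, and let $v$ be its last $T$ letters. By (\ref{glue}),
$$
\ln Z(X)=\ln Z(Y)+\ln Z(vY')-\ln Z(v)+O(\eps).
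$$
If $Y'$ is shorter than $T$, then $vY'$ is basic. If not, let $v'$ be the first $T$ letters of $Y'$, and use
$$
\ln Z(vY')=\ln Z(vv')+\ln Z(Y')-\ln Z(v')+O(\eps).
$$
So each symbol needs at most three basic factors. Its error is at most the sum of the errors for those of $Y,Y'$ that were used, plus $O(\eps)$. By induction the error for a symbol of length $j$ is at most $C(2j-1)\eps$. For the whole word this is less than $2^{-b-2}$ if $C_5$ is large. Dividing by $K(N,m)$ completes the computation.
\end{proof}

\section{Obstacles for curved boundaries}\label{hardsec}

Manders and Adleman \cite{MA} proved that the following problem is NP-complete: given positive integers $\alpha,\beta,\gamma$ in binary, is there an integer $x$ with $0\leq x\leq\gamma$ and $x^2\equiv\alpha\pmod\beta$? We make its solutions correspond to lattice points on a parabola, each of which has a detectable effect on the probability.

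\begin{proof}[Proof of Theorem \ref{hard}]
Let $c=(\gamma+1)^2+1$, and let $k=4C_6(c+\alpha)^2$ for a large integer constant $C_6$. Take $m=n=k(\gamma+1)$ and
$$
\phi(t):=2c+\frac{2(\alpha-x^2)}{\beta},\qquad\text{where }x=\frac{t-n}k.
$$
Then $\phi$ is concave, and $0<\phi\leq\sqrt k$ on $[0,N]$. Put $Y_t=2I_t-t$. Let $\Delta$ be the probability that $Y_t\leq\phi(t)$ for all $t$, with equality for some $t$. At integers, $\phi$ is a multiple of $1/(\beta k^2)$. So $\Delta$ is the difference of the two probabilities in the theorem with $2h(t)=t+\phi(t)$ and $2h(t)=t+\phi(t)-1/(\beta k^2)$.

Suppose $Y_t=\phi(t)$. Then $0<t<N$, because $Y_0=Y_N=0$. Also $2x^2$ is an integer, so the rational number $x$ is an integer, with $|x|\leq\gamma$. Now $t=n+kx$ is even, so $Y_t$ is even, and $\beta$ divides $\alpha-x^2$. Thus $\Delta=0$ if the problem has no solution.

If $x$ is a solution, then $t=n+kx$ and $y=\phi(t)$ are even integers with $y^2\leq k\leq\min(t,N-t)$. By Stirling's formula $\Pr(Y_t=y)\geq1/(CN)$. Given $Y_t=y$, the two parts of the path are independent, and the law of each is invariant under cyclic rearrangement of its steps. As in Subsection \ref{lower}, each stays on or below its chord with probability at least $1/N$. By concavity both chords lie on or below $\phi$. So $\Delta\geq1/(CN^3)$, which exceeds $4N^{-4}$ for $C_6$ large. Two evaluations with error at most $N^{-4}$ therefore decide the problem.
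\end{proof}

We leave open whether the relative accuracy of Theorem \ref{main} can be had in polynomial time for all polygonal boundaries.

\appendix
\section{Details for straight boundaries}\label{app}

The next lemma is a version of the well-known construction of digitized lines by Euclid's algorithm. We include a proof in the form needed here.

\begin{lemma}\label{euclid}
Let $x_t=(x_0+tu)\bmod R$, where $0\leq x_0,u<R$ are integers. Let $\lambda$ assign a letter to each integer in $[0,R)$, and be constant on each of $k$ given intervals partitioning it. Then a program for $\lambda(x_0)\cdots\lambda(x_{T-1})$ can be found in time polynomial in $k$, $\log R$ and $\log T$.
\end{lemma}

\begin{proof}
Allow the values $\lambda_1,\dots,\lambda_k$ to be symbols already constructed. If $u=0$ the word is a power, obtained by repeated doubling. Otherwise, replacing $x$ by $R-1-x$ if necessary, assume $0<u\leq R/2$. Write the intervals as $[c_{j-1},c_j)$, with $c_0=0$ and $c_k=R$.

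Cut the sequence $(x_t)$ before each term less than $u$. Each piece is an increasing progression, so its word is $\lambda_1^{e_1}\cdots\lambda_k^{e_k}$, with exponents found by division. Treat the first and last pieces directly. Every other piece consists of all integers in $[0,R)$ congruent modulo $u$ to its first term $y\in[0,u)$. Its exponents are constant in $y$ on each of the at most $k+1$ intervals into which the residues of $c_1,\dots,c_k$ cut $[0,u)$. Successive first terms differ by $-R$ modulo $u$, and the number of pieces, at most $T$, is found by division.

So after adding polynomially many symbols we have a problem of the same kind, with modulus $u\leq R/2$ and at most $k+1$ intervals. This can happen at most $\log_2R$ times.
\end{proof}

In particular, the increment word of $\lfloor(x_0+tu)/R\rfloor$ has such a program, since the increment at $t$ is $1$ exactly when $x_t\geq R-u$.

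\begin{proof}[Proof of Theorem \ref{corridor}$(b)$]
Consider one affine piece of $h$, on an interval of integers $[s,t]$. Since $I$ has increments $0$ or $1$, only the condition at $s$ matters if the slope exceeds $1$, and only the one at $t$ if the slope is negative. In these cases shrink the piece to that point. Then extend each piece with slope $0$ to the left and slope $1$ to the right. This does not change the condition that it imposes on $I$.

Let $h^*$ be the minimum of the extended pieces and of the function $t$. It is continuous and piecewise affine, with rational slopes in $[0,1]$, and it can be found in polynomial time. The sequence $\lfloor h^*(t)\rfloor$ is a staircase imposing the same condition as $h$. Lemma \ref{euclid} gives a program for its increments on each piece (a piece of slope $1$ gives a power of one letter), and single letters join the pieces. The lower boundary is treated by applying the same argument to $t-I_t$. Now part (a) applies.
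\end{proof}

\end{document}
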